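# Consistency of robust scaling via counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust scaling estimates how two groups differ on a latent trait by averaging item-level estimates, with weights that discard outlying items. The main theorem of Halpin (2024b) states that one such estimator converges to the most common item-level value whenever that value is unique. This paper makes three points about the theorem. First, it follows from a single chain of inequalities, obtained by setting one item aside and counting the others. The proof covers optimization over the whole real line, both with the tuning parameters of the original proof and with tuning parameters computable from the data. Second, the theorem is false for the global optimizer if the tuning parameters are taken literally from its statement, with a fixed Type I error rate. Third, under that literal tuning the estimating equation still has a consistent solution, which can be selected from the data.

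## 1 Introduction

In item response theory, each item of a test supplies its own estimate of impact, the difference between two groups on the latent trait. Items free of differential item functioning (DIF) all estimate the same number. The RDIF procedure of Halpin (2024a) looks for this number using a redescending M-estimator of location. Halpin (2024b, Theorem 1) states that the procedure is consistent for the most common item-level value, provided that there is only one such value. This result underpins his effect size for differential test functioning.

The original proof has three stages. One lemma describes the local minima of a population loss. A second shows that the sample loss converges on the finite set of true item-level values. A general theorem on M-estimators (van der Vaart, 1998, Theorem 5.7) is then invoked. Halpin records two reservations about this argument. It does not explain the passage from the real line to the finite set, and it enlarges the tuning parameters using an unknown population quantity.

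This paper replaces the three stages with one observation. Suppose that the most common value occurs $m^\star$ times, and set aside one item having that value. Among the remaining items, *no* value occurs more than $m^\star-1$ times. Each item contributes at most one to the criterion being maximized, and items with different values cannot contribute at the same location. The remaining items therefore contribute at most about $m^\star-1$ anywhere. Since the maximum is at least about $m^\star$, the item set aside must contribute almost fully there, which places the maximizer next to it. The argument needs no lemmas or general consistency theorem, and it removes both reservations.

One qualification is necessary. The original statement and the original proof use different tuning parameters, and the difference matters. The theorem is proved here under the same modal assumption, for the same class of losses, and for a class of tuning parameters that includes those of the proof. With the tuning parameters of the statement and a fixed Type I error rate, the global optimizer is shown to be inconsistent in general. A consistent solution of the estimating equation is supplied for that case.

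Closely related ideas appear in the literature on instrumental variables, where the modal assumption is called the plurality rule. Hartwig et al. (2017) proposed a kernel mode estimator under this rule. Guo et al. (2018) and Windmeijer et al. (2021) select the largest group of mutually compatible estimates. Burman et al. (2026) obtain a central limit theorem for the kernel mode, and they make explicit that the bandwidth should lie between the sampling error and the gap between true values. The tuning condition below expresses the same principle. Their conclusion is stronger than consistency, but they assume a twice differentiable, strictly decreasing kernel and a common bandwidth that vanishes at a polynomial rate. These assumptions exclude both the bi-square and Halpin's tuning. Finally, comparing a criterion at the estimate and at the target is a standard device (e.g., Huber, 1984; van der Vaart, 1998, chap. 5). The simplification offered here is the leave-one-out count that completes this comparison.

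The next section fixes notation. Section 3 states the theorem, and Section 4 treats a fixed Type I error rate. All proofs are in the Appendix.

## 2 Impact in terms of item-level values

For groups $g=1,2$ and items $i=1,\dots,m$, the two-parameter logistic model is $\operatorname{logit}(p_{gi})=a_{gi}\theta_g+b_{gi}$. Here $a_{gi}>0$, and $\theta_g$ is the latent trait standardized by its group mean $\mu_g$ and standard deviation $\sigma_g$. Impact and its item-level counterparts are

$$
\delta_0=\frac{\mu_1-\mu_2}{\sqrt{(\sigma_1^2+\sigma_2^2)/2}},
\qquad
\delta_i=\frac{b_{1i}-b_{2i}}{\sqrt{(a_{1i}^2+a_{2i}^2)/2}}. \tag{1}
$$

An item without DIF has the same parameters $a_i^*,b_i^*$ in both groups before standardization. Then $a_{gi}=a_i^*\sigma_g$ and $b_{gi}=a_i^*\mu_g+b_i^*$, so $\delta_i=\delta_0$.

The number of items is fixed, and limits are taken as the sample size $n\to\infty$. The following notation is used throughout:

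- $d^\star$ is the most common value among $\delta_1,\dots,\delta_m$, and $m^\star$ is its multiplicity. Items with $\delta_i=d^\star$ are called *modal*.
- $\epsilon$ is the smallest distance between distinct values of the $\delta_i$. If all values coincide, $\epsilon$ is any positive number.
- $\hat\delta_i$ is obtained by inserting the maximum likelihood estimates of the item parameters into (1).

As in Halpin (2024b), the item parameter estimates are assumed to be $\sqrt n$-asymptotically normal. By the delta method,

$$
\sqrt n\,(\hat\delta_i-\delta_i)_{i=1}^m\overset{d}{\to}N(0,\Sigma). \tag{2}
$$

Each $\delta_i$ depends only on its own item's parameters and has a nonzero derivative in $b_{1i}$, so the Jacobian has full row rank. Thus $\Sigma$ is positive definite in the regular case, where the item parameter estimates have a positive definite asymptotic covariance matrix.

## 3 Consistency of robust scaling

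Equations (4) and (7)–(9) of Halpin (2024b) describe the RDIF estimate as a weighted mean with bi-square weights. Writing $x_+=\max\{x,0\}$, it solves

$$
t=\frac{\sum_i W_i(t)\,\hat\delta_i}{\sum_i W_i(t)},
\qquad
W_i(t)=\left(1-\frac{(\hat\delta_i-t)^2}{k_i^2}\right)_+^2, \tag{3}
$$

where a solution must have a positive denominator. The tuning parameters are

$$
k_i=z_{1-\alpha/2}\sqrt{V_{0i}/n}. \tag{4}
$$

Here $\alpha\in(0,1)$ is the Type I error rate for flagging an item, $z_q$ is the standard normal $q$-quantile, and $V_{0i}>0$ is the asymptotic null variance of $\hat\delta_i$. An estimate of $V_{0i}$ may be used, provided that it converges in probability to a positive constant.

Equation (3) can have many solutions. The original proof settles the choice by defining the estimator as the global minimizer of a bounded loss, following Huber (1984). After a change of sign and scale, this definition reads

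$$
\hat\delta\in\underset{t\in\mathbb R}{\arg\max}\;Q(t),
\qquad
Q(t)=\sum_{i=1}^m K\!\left(\frac{\hat\delta_i-t}{h_i}\right), \tag{5}
$$

with widths $h_i>0$. Halpin's assumptions on the loss become:

- **A1.** $K:\mathbb R\to[0,1]$ is continuous.
- **A2.** $K(u)=1$ if and only if $u=0$.
- **A3.** $K(u)=0$ for $|u|\ge1$.

A maximizer exists because $Q$ is continuous and has compact support. Ties may be broken by any measurable rule. The bi-square corresponds to $K(u)=(1-u^2)_+^3$. With this choice and equal widths, a maximizer solves (3) with $h_i$ in place of $k_i$. With unequal widths, the $i$-th weight acquires a factor $h_i^{-2}$.

**Theorem 1.** *Suppose that the most common value $d^\star$ is unique and that $K$ satisfies A1–A3. Let the widths, which may be random and depend on $n$, satisfy*

$$
P\big(\max_i h_i\le\epsilon/2\big)\to1
\qquad\text{and}\qquad
\frac{\hat\delta_i-\delta_i}{h_i}\overset{p}{\to}0\quad\text{for each } i. \tag{6}
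$$

*Then $\hat\delta\overset{p}{\to}d^\star$.*

Two choices of widths are of particular interest.

- **The widths of the original proof.** Halpin (2024b, Lemma 2) uses $h_i=\max\{k_i,\epsilon/2\}$. These equal $\epsilon/2$ with probability tending to one, so (6) follows from the consistency of the $\hat\delta_i$. This gives his theorem for the estimator that his proof considers.
- **Widths computed from the data.** Take $h_i=k_i$ and let $\alpha$ decrease so that $z_{1-\alpha/2}\to\infty$ and $z_{1-\alpha/2}/\sqrt n\to0$. One example is $\alpha=1/n$. Then $h_i\to0$ and $\sqrt n\,h_i\to\infty$ in probability, so (6) follows from (2). No knowledge of $\epsilon$ is needed.

If fewer than half of the items have DIF, a majority of the $\delta_i$ equal $\delta_0$. In that case $d^\star=\delta_0$, and the estimator is consistent for impact.

## 4 A fixed Type I error rate

If $h_i=k_i$ and $\alpha$ is fixed, the widths shrink as fast as the sampling errors, and the second part of (6) fails. The modal estimates can then be too far apart to reinforce one another, however large the sample.

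**Proposition 1.** *Suppose that $d^\star$ is unique, that $K$ satisfies A1–A3, and that $\Sigma$ is positive definite. Let $h_i=k_i$ with $\alpha$ fixed. If two items share a value other than $d^\star$, then every choice of maximizer in (5) satisfies*

$$
\liminf_{n\to\infty}P\big(|\hat\delta-d^\star|>\epsilon/2\big)>0.
$$

For example, the proposition applies to five items with values $(0,0,0,0.5,0.5)$, although the modal items form a majority. It does not assert that the probability of failure is large, only that it does not vanish. Some change to (4), such as the one made in the original proof, is therefore unavoidable for the global optimizer.

Equations (3) and (4) can nevertheless be kept exactly as they stand, if Theorem 1 is used to choose among the solutions.

**Corollary 1.** *Fix $\alpha$. Equation (3) has finitely many solutions, and for each item $j$ there is a solution within $2\sum_i k_i$ of $\hat\delta_j$. If $d^\star$ is unique and $\hat\delta$ is any estimator covered by Theorem 1, then a solution nearest to $\hat\delta$ converges in probability to $d^\star$.*

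The first assertion also shows why a selection rule is needed, since there are solutions near the non-modal values too. Table 1 collects the results.

**Table 1.** Consistency under each reading of the estimator.

| Estimator | Tuning | Consistent for $d^\star$? |
|---|---|---|
| Global optimizer | $\max\{k_i,\epsilon/2\}$, as in the original proof | Yes (Theorem 1) |
| Global optimizer | $k_i$ with $\alpha=1/n$ | Yes (Theorem 1) |
| Solution of (3) nearest to either estimator above | $k_i$ with $\alpha$ fixed | Yes (Corollary 1) |
| Global optimizer | $k_i$ with $\alpha$ fixed | Not in general (Proposition 1) |
| Arbitrary solution of (3) | $k_i$ with $\alpha$ fixed | Not in general (Corollary 1) |

## 5 Conclusion

The consistency of robust scaling rests on the fact that a unique mode leads every other value by at least one item. Setting that item aside turns the lead directly into a bound on the estimator. The same argument handles fixed, shrinking, item-specific and random widths. It requires no differentiability, symmetry or monotonicity of the loss, and it uses nothing about the item-level estimates beyond (6).

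The results concern a fixed test with fixed item parameters. They do not cover DIF that shrinks with the sample size, the distribution of the associated Wald test, or the question of which solution an iterative algorithm reaches from a given starting value.

## 6 Appendix

### 6.1 Proof of Theorem 1

Fix a modal item $j$, and work on the event $\max_i h_i\le\epsilon/2$, whose probability tends to one. Put $q_i=K\big((\delta_i-\hat\delta)/h_i\big)$. By A3, the items with $q_i>0$ have $|\delta_i-\hat\delta|<\epsilon/2$, so they all share one value. No value occurs more than $m^\star-1$ times among the items other than $j$. Hence $\sum_{i\ne j}q_i\le m^\star-1$.

Let $e_i=(\hat\delta_i-\delta_i)/h_i$. Replacing every $\hat\delta_i$ by $\delta_i$ changes $Q(t)$ by at most $\eta=\sum_i\sup_u|K(u+e_i)-K(u)|$. By A1 and A3, $K$ is uniformly continuous, so (6) gives $\eta\overset{p}{\to}0$. Since $\hat\delta$ maximizes $Q$,

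$$
m^\star-\eta\;\le\;Q(d^\star)\;\le\;Q(\hat\delta)\;\le\;q_j+(m^\star-1)+\eta .
$$

Thus $q_j=K\big((d^\star-\hat\delta)/h_j\big)\ge1-2\eta$. By A1–A3, $K$ is bounded away from one outside each neighborhood of zero. Therefore $(d^\star-\hat\delta)/h_j\overset{p}{\to}0$, and $h_j\le\epsilon/2$ gives $\hat\delta\overset{p}{\to}d^\star$. $\square$

### 6.2 Proof of Proposition 1

Label the items so that $\delta_1=\delta_2\ne d^\star$. Write $Z_i=\sqrt n(\hat\delta_i-\delta_i)$ and $C_i=\sqrt n\,k_i$, so that $C_i\overset{p}{\to}c_i>0$. Let $E_n$ be the event that

$$
K(Z_1/C_1)+K(Z_2/C_2)>1
\quad\text{and}\quad
|Z_i-Z_l|>C_i+C_l\ \text{ for all distinct modal } i,l.
$$

These inequalities define an open set of pairs $(Z,C)$. Its section at $C=c$ is nonempty: take $Z_1=Z_2=0$ and place the modal coordinates far apart. A nonsingular normal law gives positive probability to every nonempty open set. By (2) and the portmanteau lemma, $\liminf_n P(E_n)>0$.

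With probability tending to one, $k_i+|\hat\delta_i-\delta_i|\le\epsilon/2$ for all $i$. Suppose that this event and $E_n$ both occur, and let $|t-d^\star|\le\epsilon/2$. No non-modal item contributes to $Q(t)$. At most one modal item contributes, because their intervals $(\hat\delta_i-k_i,\hat\delta_i+k_i)$ are disjoint. Hence $Q(t)\le1<Q(\delta_1)$, so no such $t$ is a maximizer. $\square$

### 6.3 Proof of Corollary 1

Define the continuously differentiable function

$$
H(t)=\sum_i k_i^2\left(1-\frac{(\hat\delta_i-t)^2}{k_i^2}\right)_+^3,
\qquad\text{so that}\qquad
H'(t)=6\sum_i W_i(t)(\hat\delta_i-t).
$$

The solutions of (3) are exactly the zeros of $H'$ in the set $\{H>0\}=\bigcup_i(\hat\delta_i-k_i,\hat\delta_i+k_i)$. The points $\hat\delta_i\pm k_i$ cut this set into finitely many intervals. On each of them, $H'$ is a polynomial of degree five with leading coefficient $-6\sum k_i^{-4}\neq0$, the sum being over the items with positive weight. The solutions are therefore finite in number.

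The component of $\{H>0\}$ containing $\hat\delta_j$ is an interval of length at most $2\sum_i k_i$, and $H$ vanishes at both ends. By Rolle's theorem, it contains a solution.

Now take $j$ modal, and let $\tilde\delta$ be a solution nearest to $\hat\delta$. Both $\hat\delta_j$ and $\hat\delta$ converge in probability to $d^\star$, so

$$
|\tilde\delta-\hat\delta|\le|\hat\delta_j-\hat\delta|+2\sum_i k_i\overset{p}{\to}0.
$$

Hence $\tilde\delta\overset{p}{\to}d^\star$. $\square$
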